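\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Vbar}{\overline{V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Geometry of Social Learning in a Changing World}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ agents on a connected undirected network who track a random walk with step variance $\sigma^2$. In each round, agent $i$ takes a private measurement with noise variance $\tau_i^2\ge\sigma^2$, observes her neighbors' earlier estimates, and announces the estimate that minimizes her current mean squared error.

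For agents with \emph{full recall}, we show that the long-run error of agent $o$ is at most $100\sigma\rho_o$, where $\rho_o$ is the value of a Lipschitz embedding problem for the network. The bound holds whatever non-anticipating side information the agents have. On networks of bounded degree, some side information attains it up to a constant factor.

When all $\tau_i$ equal $\tau$ and balls of radius $r$ contain on the order of $r^\kappa$ agents, there is a critical dimension. For $\kappa<2$, selfish agents are always within a constant factor of the best linear use of all the measurements that could have reached them. For $\kappa>2$, their worst-case error is of the larger order $\sigma^{3/2}\tau^{1/2}$.

Finally, for equal $\tau_i$, we show that \emph{one remembered number}, updated by a prescribed rule, gives every agent error $O(\sigma^{4/3}\tau^{2/3}+\sigma\tau/\sqrt n)$ on every such network. No fixed averaging rule, even on the complete graph, gives all agents an error of smaller order. Measured by the worst-off agent, the price of anarchy relative to these rules is therefore bounded by an absolute constant. Without memory it is unbounded.
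\end{abstract}

\section{Introduction}
People who follow a moving quantity, such as a price, learn about it partly from their own data and partly from the opinions of their acquaintances. Each opinion is chosen to be accurate, with no regard for how useful it is to others. We ask how much information a network of such people aggregates, and which features of the network determine the answer.

\subsection{The complete graph and beyond}
Frongillo, Schoenebeck and Tamuz~\cite{FST} posed this question for a state that performs a random walk, and analyzed optimizing agents on the complete graph. They found that best responses carry a price of anarchy: a well chosen fixed averaging rule, in the style of DeGroot~\cite{DeGroot}, can make every agent better off. They also found that one remembered number removes the loss on the complete graph. They named general networks as their long-term goal, and noted that these call for a different benchmark of perfect learning.

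Their positive result depends on everyone seeing everything, which lets each agent recover the others' measurements from their estimates. On a general network an estimate mixes the measurements of many distant agents, and there is no reason to expect that they can be separated.

\subsection{Rationality and side information}
We do not compute the agents' estimators. We use only the fact that an optimizing agent cannot reduce her error by moving her estimate toward, or away from, something she has seen. This is true of minimum variance linear agents and of Bayesian agents, whether or not the noise is Gaussian.

It remains true when the agents have further sources of information that the analyst does not know about. Such \emph{side information} can harm the group, because it obscures what an estimate says about the measurements behind it. The natural guarantee attached to a network is therefore the largest long-run error over all side information. This is the quantity that we determine.

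\subsection{Informal statement of the model}
The state takes independent steps of variance $\sigma^2$. In each round agent $i$ measures it with independent noise of variance $\tau_i^2\ge\sigma^2$. The network is connected, observation is mutual, and estimates are seen with a delay of one round. Agents minimize their current squared error.

The interesting regime is that of weak signals, $\tau_i=\tau\gg\sigma$. An isolated agent then has error of order $\sigma\tau$. Pooling the measurements of $n$ agents reduces this to order $\sigma\tau/\sqrt n$, but in a large network the measurements of distant agents are out of date when they arrive.

\subsection{Informal statement of results}
Give each agent $i$ her own coordinate axis in a Euclidean space, and the ball whose diameter is the segment from $0$ to $\tau_i$ on that axis. Place each agent in her ball so that neighbors are at most $\sigma$ apart. Let $\rho_o$ be the largest possible distance of agent $o$ from the origin.

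Our first result is that, with full recall, the guarantee for agent $o$ is of order $\sigma\rho_o$. The upper bound holds on every network, with an absolute constant. The lower bound loses the square root of the maximum degree, so the two match on networks of bounded degree.

The remaining results concern agents with equal $\tau_i$. If the network has volume growth of dimension below two, agents with full recall achieve perfect learning up to a constant factor, although each of them passes on only her own best guess. In dimension two they lose at most a factor of order $\sqrt{\log(2\tau/\sigma)}$. Above dimension two the guarantee stops improving, and is of order $\sigma^{3/2}\tau^{1/2}$.

We then return to the price of anarchy. On every network there is a rule for updating one remembered number under which all best-responding agents have error $O(\sigma^{4/3}\tau^{2/3}+\sigma\tau/\sqrt n)$. This is also the best order that a fixed response can give to all agents, on any network. Thus selfish agents on a path, remembering one number each, do as well up to a constant as agents on the complete graph who follow the fixed response that is best for the worst-off agent.

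\section{Previous work}
The model, the comparison with fixed responses, and the idea of remembering a single value are from~\cite{FST}. Acemoglu, Nedi\'c and Ozdaglar~\cite{ANO} and Shahrampour, Rakhlin and Jadbabaie~\cite{SRJ} study prescribed averaging rules for a changing state. The latter express the error in terms of the spectrum of the weight matrix, and the order $\sigma^{4/3}\tau^{2/3}$ for a tuned rule on a large complete graph can be read off from their formulas.

The closest work on optimizing agents is by Dasaratha, Golub and Hak~\cite{DGH}, whose agents see a finite window of past estimates. They prove that stationary equilibria exist on every network. They show that diverse signal precisions allow nearly optimal aggregation on large random networks, and that with identical precisions aggregation can fail. Our upper bounds need no diversity, large degrees or stationarity, but they give the agents a memory that reflects their own past measurements. We know of no earlier bound for optimizing agents that improves on the order $\sigma\tau$ uniformly over all large connected networks.

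For a fixed state, Mossel, Olsman and Tamuz~\cite{MOT} show that Gaussian agents with full recall reach the optimal estimator. Kearns, Roth and Ryu~\cite{KRR} and Bateni et al.~\cite{Bateni} use least squares orthogonality to bound the error of predictions of a fixed target that are passed along a directed acyclic graph.

We borrow several ideas. Bounding disagreement by the progress of the squared error is familiar from Aaronson~\cite{Aaronson}. That rational disagreement is unpredictable was observed by Hanson~\cite{Hanson}. Taking the worst case over side information, and supplying it in the form of a recommended action, follows Bergemann and Morris~\cite{BM}. Our memory rule resembles the integral term of the consensus filters of Freeman, Yang and Lynch~\cite{FYL}. In designed averaging protocols, one extra register is known to turn diffusive spreading into ballistic spreading~\cite{Olshevsky,BBG}. Here a similar speedup occurs although the agents choose their announcements selfishly.

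\section{Notation and formal models}
Let $G=([n],E)$ be a connected undirected graph with $n\ge2$. Write $B(i,r)=\{k:\dist(i,k)\le r\}$ and $\partial i=B(i,1)$, so that $i\in\partial i$. The state and the measurements at times $t\ge1$ are
\[
S(t)=S(t-1)+X(t-1),\qquad M_i(t)=S(t)+D_i(t).
\]
The variables $X(t)$ and $D_i(t)$ are independent and centered, with variances $\sigma^2>0$ and $\tau_i^2$. We assume throughout that $\tau_i\ge\sigma$.

Agent $i$ announces $Y_i(t)$ at each time $t\ge0$. The estimates and $S(0)$ are square integrable, and the initial estimates are otherwise arbitrary. All processes are \emph{non-anticipating}: for each $t$, the family $\{X(s)\}_{s\ge t}\cup\{D_j(s)\}_{j\in[n],\,s>t}$ is independent of the states, measurements and estimates up to time $t$. Put
\[
e_i(t)=Y_i(t)-S(t),\qquad V_i(t)=\E\,e_i(t)^2,\qquad \Vbar_i=\limsup_{t\to\infty}V_i(t).
\]
We neither assume nor prove that $V_i(t)$ converges.

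We say that $Y_i(t)$ is \emph{unimprovable by} a random variable $Z$ if
\begin{equation}\label{eq:unimp}
\E\big[e_i(t)\,(Z-Y_i(t))\big]=0.
\end{equation}
Equivalently, no affine combination of $Y_i(t)$ and $Z$ has smaller mean squared error. Here an affine combination has deterministic real weights that sum to one. The set of $Z$ satisfying~\eqref{eq:unimp} is closed under affine combinations.

\subsection{Dynamics models}
\subsubsection{Fixed response and best response}
These two models are from~\cite{FST}. In a \emph{fixed response},
\[
Y_i(t)=A_iM_i(t)+\sum_{j\in\partial i}P_{ij}Y_j(t-1),
\]
where the weights are nonnegative, constant in time, and sum to one. In \emph{best response}, $Y_i(t)$ is the affine combination of the same variables that has the least mean squared error.

\subsubsection{Full recall}
A \emph{full recall process} is any non-anticipating process in which, for all $i$ and $t\ge1$, the estimate $Y_i(t)$ is unimprovable by each of
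\begin{equation}\label{eq:seen}
M_i(s)\quad(1\le s\le t),\qquad Y_j(s)\quad(j\in\partial i,\ 0\le s<t).
\end{equation}
One example is given by agents who announce the best affine combination of the variables in~\eqref{eq:seen}. Another is given by Bayesian agents who announce the conditional expectation of $S(t)$ given these variables and any non-anticipating side information. The side information may be correlated across agents, and with past and present measurement noise.

\subsubsection{One remembered number}
Fix a spanning forest $F$ of $G$ and a real number $T\ge2$. Agent $i$ keeps a value $R_i(t)$, with $R_i(0)=Y_i(0)$ and
\begin{equation}\label{eq:register}
R_i(t)=\Big(1-\frac1T\Big)R_i(t-1)+\frac1T M_i(t)+T\sum_{j:\,\{i,j\}\in F}\big(Y_j(t-1)-Y_i(t-1)\big).
\end{equation}
This is a moving average of her measurements, corrected by a discounted tally of her past disagreements. She announces the best affine combination of $R_i(t)$, $M_i(t)$ and $\{Y_j(t-1)\}_{j\in\partial i}$. Only the memory rule is prescribed. It differs from the penultimate prediction rule of~\cite{FST}.

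\subsection{Benchmarks}
A measurement of agent $k$ needs $\dist(o,k)$ rounds to reach agent $o$. Consider all estimators of $S(t)$ of the form
\[
Z+\sum_{s=0}^{t-1}\ \sum_{k\in B(o,s)}w_{k,s}M_k(t-s),
\]
where the weights are deterministic and $Z$ is a function of $S(0)$ and the initial estimates. The \emph{perfect learning benchmark} $V_o^*$ is the lower limit, as $t\to\infty$, of their least mean squared error. No linear protocol without side information can do better, however many numbers the agents exchange. When the steps and noises are Gaussian, conditional expectations are linear, so the same is true of nonlinear protocols.

Let $\delta_0,\dots,\delta_n$ be the standard basis of $\R^{n+1}$, and write $x(k)$ for coordinate $k$ of $x$. Vectors $b_1,\dots,b_n\in\R^{n+1}$ are \emph{admissible} if
\begin{equation}\label{eq:admissible}
|b_i|^2\le\tau_i\,b_i(i)\quad\text{for all } i,\qquad |b_i-b_j|\le\sigma\quad\text{for all }\{i,j\}\in E.
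\end{equation}
Define
\[
\rho_o=\max\{|b_o|: b\text{ is admissible}\}.
\]
The first condition gives $\rho_o\le\tau_o$. Taking $b_o=\sigma\delta_o$ and all other vectors zero gives $\rho_o\ge\sigma$.

To interpret~\eqref{eq:admissible}, imagine that agent $i$ has a sensor with noise $\langle b_i,g\rangle$, where $g$ is a standard Gaussian vector and $\tau_ig(i)$ is her own measurement noise. Equality in the first condition says that her measurement adds nothing to the sensor. The second condition says that neighboring sensors differ by at most one step of the walk. An agent who tracks the walk with such a sensor, with $|b_i|\ge\sigma$, has error of order $\sigma|b_i|$.

\section{Statement of the main results}
Recall that $G$ is connected and undirected, and that $\tau_i\ge\sigma$.

\begin{restatable}{theorem}{thmGeometry}\label{thm:geometry}
Let $o$ be any agent.
\begin{enumerate}
\item[(a)] Every full recall process satisfies $\Vbar_o\le100\,\sigma\rho_o$.
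\item[(b)] Let $d$ be the maximum degree of $G$. For Gaussian steps and noises and $S(0)=0$, there is non-anticipating side information under which Bayesian agents with full recall have $V_o(t)\ge\sigma\rho_o/(100\sqrt d)$ for all large $t$.
\end{enumerate}
\end{restatable}

\begin{restatable}{theorem}{thmDimension}\label{thm:dimension}
Let all $\tau_i=\tau$, and let $\kappa\ge1$. Suppose that $c_1r^\kappa\le|B(i,r)|\le c_2r^\kappa$ for all $i$ and all $1\le r\le\tau/\sigma$. With constants that depend only on $c_1,c_2>0$ and $\kappa$, every agent $o$ has $V_o^*=\Theta\big(\sigma^2(\tau/\sigma)^{2/(\kappa+2)}\big)$, and in every full recall process
\[
\Vbar_o=\begin{cases}
O(V_o^*)&\text{if }\kappa<2,\\
O\big(V_o^*\sqrt{\log(2\tau/\sigma)}\big)&\text{if }\kappa=2,\\
O(\sigma^{3/2}\tau^{1/2})&\text{if }\kappa>2.
\end{cases}
\]
The last bound is attained, up to a constant, by Gaussian Bayesian agents with suitable side information.
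\end{restatable}

For the next two theorems let
\[
\Lambda=\sigma^{4/3}\tau^{2/3}+\frac{\sigma\tau}{\sqrt n}.
\]

\begin{restatable}{theorem}{thmOneNumber}\label{thm:one}
Suppose that all $\tau_i\le\tau$, and let $T=2\Lambda/\sigma^2$. There is a spanning forest $F$, depending only on $G$ and $\tau/\sigma$, such that agents who remember the number~\eqref{eq:register} have $\Vbar_i\le64\Lambda$ for all $i$ and all initial estimates. The same bound holds in every full recall process.
\end{restatable}

\begin{restatable}{theorem}{thmAnarchy}\label{thm:anarchy}
Let all $\tau_i=\tau$.
\begin{enumerate}
\item[(a)] Every fixed response on every network has $\max_i\Vbar_i\ge\Lambda/12$.
\item[(b)] On the complete graph some fixed response has $\max_i\Vbar_i\le2\Lambda$, whereas best response has $\Vbar_i\ge\sigma\tau/3$ for all $i$.
\item[(c)] On the path, $V_i^*\ge\Lambda/64$ for all $i$.
\end{enumerate}
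\end{restatable}

Define the \emph{price of anarchy} of a process as its value of $\max_i\Vbar_i$ divided by the infimum of this value over fixed responses. For equal $\tau_i$, Theorems~\ref{thm:one} and~\ref{thm:anarchy} show that it is at most $768$ on every network, with one remembered number or with full recall. For best response on the complete graph it is at least $\frac1{12}\min\{(\tau/\sigma)^{1/3},\sqrt n\}$. Part~(c) shows that no linear protocol improves on the order of Theorem~\ref{thm:one} on all networks.

All of these statements are invariant under a common rescaling of $\sigma$ and the $\tau_i$. \emph{From Section~\ref{sec:recall} onward we take $\sigma=1$ in the proofs.}

\section{Background results}
\subsection{Disagreement between neighbors}
Let $g_i(t)=\sigma^2+V_i(t)-V_i(t+1)$. This is what agent $i$ gains by updating her estimate instead of repeating it. Its sums over time telescope.

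\begin{lemma}\label{lem:basic}
Suppose that, for all $i$ and $t\ge1$, $Y_i(t)$ is unimprovable by $Y_j(t-1)$ for every $j\in\partial i$. Then $g_i(t)\ge0$, and the following hold.
\begin{enumerate}
\item[(a)] $V_i(t+s)\le V_k(t)+s\sigma^2$ whenever $s\ge\dist(i,k)$.
\item[(b)] $\E(Y_i(t)-Y_j(t))^2\le2g_i(t-1)+4g_i(t)$ for $\{i,j\}\in E$ and $t\ge1$.
\item[(c)] In a full recall process, for each $\{i,j\}\in E$, the variables $Y_i(t)-Y_j(t)$, $t\ge0$, are mutually orthogonal.
\end{enumerate}
\end{lemma}

\begin{proof}
The step $X(t)$ is independent of $e_j(t)$, so $\E(Y_j(t)-S(t+1))^2=V_j(t)+\sigma^2$. For $j\in\partial i$, Eq.~\eqref{eq:unimp} and Pythagoras give
\begin{equation}\label{eq:pyth}
\E\big(Y_i(t+1)-Y_j(t)\big)^2=V_j(t)+\sigma^2-V_i(t+1).
\end{equation}
Taking $j=i$ shows that $g_i(t)\ge0$. Iterating $V_i(t+1)\le V_j(t)+\sigma^2$ along a path, with pauses allowed, gives (a).

By (a), $V_j(t)\le V_i(t-1)+\sigma^2$, so the right side of~\eqref{eq:pyth} is at most $g_i(t-1)+g_i(t)$. Write $Y_i(t)-Y_j(t)$ as the sum of $Y_i(t)-Y_i(t+1)$ and $Y_i(t+1)-Y_j(t)$. Then $(x+y)^2\le2x^2+2y^2$ gives (b).

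For (c), let $s<t$. Subtracting two instances of~\eqref{eq:unimp} shows that $Y_i(s)-Y_j(s)$ is orthogonal to $e_i(t)$. Since observation is mutual, it is also orthogonal to $e_j(t)$. Finally, $e_i(t)-e_j(t)=Y_i(t)-Y_j(t)$.
\end{proof}

\subsection{Lag and noise}
A linear estimator must either rely on old measurements or bear the noise of recent ones.

\begin{lemma}\label{lem:lag}
Let $Y=Z+\sum_aw_a\,(S(t-s_a)+D_a)$ be a finite sum with $0\le s_a\le t$. Suppose that the variables $D_a$, the steps of the walk, and the pair $(Z,S(0))$ are independent. If $r$ is an integer with $1\le r\le t$ and $\sum_{a:\,s_a<r}1/\Var D_a\le p$, then
\[
\E(Y-S(t))^2\ge\tfrac14\min\{\sigma^2r,\ 1/p\}.
\]
\end{lemma}

\begin{proof}
For $1\le u\le r$, the coefficient of $X(t-u)$ in $Y-S(t)$ is $w^{(u)}-1$, where $w^{(u)}=\sum_{a:\,s_a<u}w_a$. If all $|w^{(u)}|\le\frac12$, these steps contribute variance at least $\sigma^2r/4$. Otherwise Cauchy--Schwarz gives $\frac14<(w^{(u)})^2\le p\sum_aw_a^2\Var D_a$ for some $u$.
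\end{proof}

\section{Full recall dynamics}\label{sec:recall}
\thmGeometry*

\subsection{From large errors to an embedding}
If an agent has error much larger than $T$, then so does everyone near her, for about $T$ rounds. Each of these agents must then rely substantially on her own last $T$ measurements. This reliance accumulates when estimates are summed over time, while disagreements largely cancel, by Lemma~\ref{lem:basic}(c). The summed errors give the embedding.

\begin{proof}[Proof of Theorem~\ref{thm:geometry}(a)]
Let $v=\Vbar_o$. It is finite because $Y_o(t)$ is unimprovable by $M_o(t)$. Since $\rho_o\ge1$, we may assume that $v\ge32$. Put $T=\lfloor v/16\rfloor$, so that $T\ge2$ and $16T\le v\le24T$.

Choose $t_0\ge T$ such that $V_o(t)\le v+T$ for all $t\ge t_0-T$, and $V_o(t_0+2T+1)\ge v-1$. By Lemma~\ref{lem:basic}(a), for $k\in B(o,T)$ and $t_0\le t\le t_0+T+1$,
\begin{equation}\label{eq:window}
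13T\le v-3T\le V_k(t)\le v+2T\le26T.
\end{equation}
Let $I=\{t_0+1,\dots,t_0+T\}$, and set
\[
\hat e_k=\frac1{\sqrt T}\sum_{t\in I}e_k(t),\qquad \hat D_l=\frac1{\tau_l\sqrt T}\sum_{s\in I}D_l(s).
\]
The variables $\hat D_l$ are orthonormal. For $k\in B(o,T)$, define $u_k\in\R^{n+1}$ by $u_k(0)=3T$ and $u_k(l)=\E[\hat e_k\hat D_l]$ for $l\in[n]$.

\emph{Length.} By~\eqref{eq:window} and the triangle inequality, $\E\,\hat e_k^2\le26T^2$. Bessel's inequality gives $3T\le|u_k|\le6T$.

\emph{Neighbors.} Let $i,j\in B(o,T)$ be adjacent. By~\eqref{eq:window}, each of the telescoping sums $\sum_{t\in I}g_i(t-1)$ and $\sum_{t\in I}g_i(t)$ is at most $T+5T$. Bessel's inequality and parts (b) and (c) of Lemma~\ref{lem:basic} give
\[
|u_i-u_j|^2\le\E(\hat e_i-\hat e_j)^2=\frac1T\sum_{t\in I}\E(Y_i(t)-Y_j(t))^2\le36.
\]

\emph{Own coordinate.} Let $s\le t$ lie in $I$. Since $Y_k(t)$ is unimprovable by $M_k(s)$,
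\[
\E[e_k(t)D_k(s)]=V_k(t)+\E\big[e_k(t)(S(t)-S(s))\big]\ge V_k(t)-\sqrt{T\,V_k(t)}\ge9T,
\]
where the last step uses $V_k(t)\ge13T$. For $s>t$ the left side is zero, by non-anticipation. There are at least $T^2/2$ pairs with $s\le t$, so
\[
\tau_k\,u_k(k)\ge\tfrac92T^2\ge\tfrac18|u_k|^2.
\]
Hence $cu_k$ satisfies the first condition in~\eqref{eq:admissible} whenever $0\le c\le\frac18$.

Now let $b_k=\frac1{12}\big(1-\dist(o,k)/T\big)u_k$ for $k\in B(o,T)$, and $b_k=0$ elsewhere. On an edge inside the ball, $|b_i-b_j|\le\frac1{12}(6+6T/T)=1$. On any other edge both vectors vanish. So $b$ is admissible, and $\rho_o\ge|b_o|\ge T/4\ge v/96$.
\end{proof}

\subsection{From an embedding to large errors}
We construct estimates that no agent can improve, and then give each agent her own estimate as side information. The walk is split into two parts. Agent $i$ learns one part slowly, through a sensor whose noise points in the direction of $b_i$. She learns the other part almost at once. The noise in this second part is correlated across edges in such a way that neighbors cannot profit from the different directions of their sensors.

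\begin{proof}[Proof of Theorem~\ref{thm:geometry}(b)]
Let $b$ be admissible, $\varepsilon=(32d)^{-1/2}$ and $L_i=\lfloor\varepsilon|b_i|\rfloor$. Then $|L_i-L_j|\le1$ on edges. Let $\theta_i=b_i/|b_i|$ if $L_i\ge1$, and $\theta_i=\delta_i$ otherwise. We use the following mutually independent centered Gaussian objects.
\begin{itemize}
\item Random walks $S'$ and $S''$ started at $0$, with steps $X'$ and $X''$ of variances $\frac14$ and $\frac34$. The state is $S=S'+S''$.
\item For each $s\ge1$, a standard Brownian motion $(W_s(x))_{x\ge0}$ in $\R^{n+1}$.
\item Independent variables $\xi_i(t)$ of variance $\frac1{32}$.
\item A family $(\eta_i(t))_{i,t}$ such that, for each $i$, the variables $\eta_i(t)$ are independent with variance $\frac1{32}$. The covariances between different agents are chosen in Step~2.
\end{itemize}
Write $\zeta_i(t)=\xi_i(t)+\eta_i(t)$.

\emph{Step 1: the estimates.} Let $\mathcal G_i(t)$ be the $\sigma$-field generated by
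\[
S''(s)+\langle\theta_i,W_s(x)\rangle,\qquad 1\le s\le t,\quad x\ge(L_i-t+s)_+^2.
\]
Set $Y_i(0)=0$. For $t\ge1$ set $Y_i(t)=Y_i'(t)+Y_i''(t)$, where
\[
Y_i'(t)=S'(t-1)+\tfrac12X'(t-1)+\zeta_i(t),\qquad Y_i''(t)=\E[S''(t)\mid\mathcal G_i(t)].
\]
The error is the sum of the independent variables
\[
e_i'(t)=\zeta_i(t)-\tfrac12X'(t-1),\qquad e_i''(t)=Y_i''(t)-S''(t).
\]

Brownian increments are independent, so only the smallest $x$ for each $s$ matters in the conditional expectation. Thus
\[
Y_i''(t)=\sum_{s=1}^ta_i(t,s)S''(s)+N_i(t),\qquad N_i(t)=\sum_{s=1}^ta_i(t,s)\big\langle\theta_i,W_s\big((L_i-t+s)_+^2\big)\big\rangle,
\]
with coefficients that do not depend on $\theta_i$. Only dates $s\in(t-L_i,t]$ contribute to $N_i(t)$. Since $S''((t-L_i)_+)$ is $\mathcal G_i(t)$-measurable and $N_i(t)$ is independent of $S''$,
\[
\Var N_i(t)\le\E\,e_i''(t)^2\le L_i.
\]

\emph{Step 2: the compensating noise.} Let $c_{ij}(t,s)$ be the value that $\Cov(N_i(t),N_j(s))$ would have if $\theta_i$ and $\theta_j$ were equal. Its actual value is $\langle\theta_i,\theta_j\rangle c_{ij}(t,s)$. For adjacent $i,j$ prescribe
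\begin{equation}\label{eq:eta}
\Cov(\eta_i(t),\eta_j(s))=(1-\langle\theta_i,\theta_j\rangle)\,c_{ij}(t,s),
\end{equation}
and for distinct non-adjacent agents prescribe covariance zero.

We check that such a family exists. If $L_i$ or $L_j$ is zero, then~\eqref{eq:eta} vanishes. Otherwise $|c_{ij}(t,s)|\le\sqrt{L_iL_j}$, and for fixed $t$ it is nonzero for at most $L_i+L_j-1\le2\sqrt{L_iL_j}$ values of $s$. Moreover,
\[
1-\langle\theta_i,\theta_j\rangle\le\frac{|b_i-b_j|^2}{2|b_i||b_j|}\le\frac{\varepsilon^2}{2L_iL_j}.
\]
So the absolute values in~\eqref{eq:eta} sum over $s$ to at most $\varepsilon^2$, and over $s$ and $j$ to at most $d\varepsilon^2=\frac1{32}$. The prescribed covariance is symmetric and diagonally dominant, hence positive semidefinite.

\emph{Step 3: the measurements.} Let
\[
D_i(t)=4\xi_i(t)+\frac{\langle\delta_i,W_t(L_i^2)\rangle}{\theta_i(i)}+\tilde D_i(t).
\]
The first term has variance $\frac12\le\tau_i^2/2$. The second vanishes if $L_i=0$. Otherwise its standard deviation is $L_i/\theta_i(i)\le\varepsilon|b_i|^2/b_i(i)\le\varepsilon\tau_i$. We can therefore choose fresh independent Gaussians $\tilde D_i(t)$ so that $\Var D_i(t)=\tau_i^2$. The $D_i(t)$ are independent of each other and of the walk, because different agents use different coordinates of $W_t$. The process is non-anticipating by construction.

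\emph{Step 4: each error is orthogonal to everything the agent sees.} We begin with her own estimates. The variable $e_i'(t)$ is independent of $Y_i''$ and of $Y_i'(s)$ for $s<t$, and $\Cov(e_i'(t),Y_i'(t))=\frac1{16}-\frac1{16}=0$. The variable $e_i''(t)$ is independent of $Y_i'$ and orthogonal to all square integrable $\mathcal G_i(t)$-measurable variables. So $e_i(t)$ is orthogonal to $Y_i(s)$ for $s\le t$.

Next let $j$ be adjacent to $i$, and let $s<t$. By~\eqref{eq:eta}, the Gaussian process $(S,Y_i,Y_j)$ has the same law as in the system where $\theta_i=\theta_j$ and $\zeta_i,\zeta_j$ are independent. In that system $e_i'(t)$ is independent of $Y_j(s)$, and $e_i''(t)$ is independent of $Y_j'(s)$. Also $\mathcal G_j(s)\subseteq\mathcal G_i(t)$ there, because $L_j-s\ge L_i-t$. Hence $e_i(t)$ is orthogonal to $Y_j(s)$.

Finally consider $M_i(s)$ with $s\le t$. It is independent of $e_i'(t)$ if $s<t$, and $\Cov(e_i'(t),M_i(t))=\frac4{32}-\frac18=0$. The variable $e_i''(t)$ involves $W_s$ only through $\langle\theta_i,W_s(x)\rangle$ for one $x\le L_i^2$, and
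\[
\Cov\big(\langle\theta_i,W_s(x)\rangle,D_i(s)\big)=x=\Cov\big(\langle\theta_i,W_s(x)\rangle,\langle\theta_i,W_s(L_i^2)\rangle\big).
\]
Therefore $\Cov(e_i''(t),M_i(s))=\Cov\big(e_i''(t),S''(s)+\langle\theta_i,W_s(L_i^2)\rangle\big)$. This is zero, because the last variable is $\mathcal G_i(t)$-measurable.

Now let the side information of agent $i$ at time $t$ be the number $Y_i(t)$. All variables are centered and jointly Gaussian. By induction on $t$ and the orthogonality just proved, her posterior mean is $Y_i(t)$.

\emph{Step 5: the size of the error.} We have $\E\,e_i'(t)^2=\frac18$. If $t\ge L_i\ge1$, apply Lemma~\ref{lem:lag} to the walk $S''$ with $r=\lceil L_i/2\rceil$. The observations with lag below $r$ have noise variance at least $L_i^2/4$, so we may take $p=4/L_i$. This gives $\E\,e_i''(t)^2\ge L_i/16$. For every $i$ and all large $t$, then,
\begin{equation}\label{eq:lower}
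V_i(t)\ge\frac{L_i+1}{16}\ge\frac{\varepsilon|b_i|}{16}.
\end{equation}
Choose $b$ with $|b_o|=\rho_o$, and note that $16\sqrt{32}<100$.
\end{proof}

For one symmetric embedding the dependence on the degree can be removed.

\begin{proposition}\label{prop:floor}
Let all $\tau_i=\tau$. On every network there is a Gaussian instance with non-anticipating side information in which Bayesian agents with full recall have $V_i(t)\ge\sigma^{3/2}\tau^{1/2}/110$ for all $i$ and all large $t$.
\end{proposition}

\begin{proof}
Take $b_i=\delta_i/\sqrt2+\beta\delta_0$, with $\beta$ chosen so that $|b_i|^2=\tau/\sqrt2$. These vectors are admissible for the complete graph. Run the construction above with $\varepsilon=32^{-1/2}$, imposing~\eqref{eq:eta} for all $i\ne j$.

Only the existence of $\eta$ needs a new argument. The right side of~\eqref{eq:eta} is now a single kernel $K(t,s)$. It is a nonnegative multiple of a covariance kernel, and its absolute row sums are at most $\frac1{32}$. So both $K$ and $\frac1{32}I-K$ are positive semidefinite. Let $\eta_i$ be the sum of a common process with covariance $K$ and an independent private process with covariance $\frac1{32}I-K$. The claim follows from~\eqref{eq:lower}, since $16\sqrt{32}\cdot2^{1/4}<110$.
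\end{proof}

On a large complete graph without side information, the agents of~\cite{FST} reach an error of order $\sigma^2$. Giving every agent more information can thus make all of them worse off by a factor of order $\sqrt{\tau/\sigma}$.

\subsection{Networks of given dimension}
Let $\gamma(r)=\min_i|B(i,r)|$ for real $r\ge0$. We bound $\rho_o$ by a standard chaining argument over nested nets.

\begin{lemma}\label{lem:chain}
If $\sigma=1$ and all $\tau_i\le\tau$, then
\[
\rho_o^2\le48\,\tau\sum_{l\ge0:\ 4^l\le\rho_o}\frac{4^l}{\sqrt{\gamma(4^l/6)}}.
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho_o$ and $\gamma_l=\gamma(4^l/6)$. If $\rho<12$, the term $l=0$ suffices, because $1\le\rho\le\tau$. Otherwise choose $m\ge1$ with $3\cdot4^m\le\rho<12\cdot4^m$, and an admissible $b$ with $|b_o|=\rho$.

Let $\mathcal N_0=[n]$. For $l\ge1$, let $\mathcal N_l$ be a maximal subset of $\mathcal N_{l-1}$ that contains $o$ and has mutual distances at least $4^l$. Assign to each point of $\mathcal N_{l-1}$ a nearest point of $\mathcal N_l$ as its parent. This gives every vertex $k$ a chain of ancestors $k=k_0,k_1,\dots$ with
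\[
\dist(k_{l-1},k_l)<4^l,\qquad\dist(k,k_l)<\tfrac43\,4^l.
\]
Call $\{k:k_l=x\}$ the level $l$ cell of $x\in\mathcal N_l$. If $l\ge1$ and $\dist(k,x)\le4^l/6$, then $\dist(k_{l-1},x)<4^l/2$, which forces $k_l=x$. So every level $l$ cell has at least $\gamma_l$ vertices. This is also true for $l=0$.

Let $Q$ be the level $m$ cell of $o$. Each $k\in Q$ is within distance $\rho/2$ of $o$, so $|b_k|\ge\rho/2$ and $b_k(k)\ge\rho^2/(4\tau)$. On the other hand,
\[
b_k=b_o+\sum_{l=0}^{m-1}(b_{k_l}-b_{k_{l+1}}).
\]
The $l$th summand has length at most $4^{l+1}$ and is the same for all $k$ in a level $l$ cell $Q'$. The sum of its coordinates over $Q'$ is therefore at most $4^{l+1}\sqrt{|Q'|}\le4^{l+1}|Q'|/\sqrt{\gamma_l}$. Likewise $\sum_{k\in Q}b_o(k)\le\rho|Q|/\sqrt{\gamma_m}$. Averaging $b_k(k)$ over $k\in Q$ gives $\rho^2/(4\tau)\le12\sum_{l=0}^m4^l/\sqrt{\gamma_l}$.
\end{proof}

\thmDimension*

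\begin{proof}
Let $r=\lfloor\tau^{2/(\kappa+2)}\rfloor$. Lemma~\ref{lem:lag} with $p=r|B(o,r)|/\tau^2$ gives $V_o^*=\Omega(r)$. The average of $M_k(t-s)$ over $k\in B(o,r)$ and $r\le s<2r$ has error at most $2r+\tau^2/(r|B(o,r)|)=O(r)$. Hence $V_o^*=\Theta(\tau^{2/(\kappa+2)})$.

Since $\rho_o\le\tau$, the growth assumption shows that the $l$th term in Lemma~\ref{lem:chain} is $O(4^{l(1-\kappa/2)})$. If $\kappa<2$, then $\rho_o^2=O(\tau\rho_o^{1-\kappa/2})$, so $\rho_o=O(\tau^{2/(\kappa+2)})$. If $\kappa=2$, then $\rho_o^2=O(\tau\log(2\tau))$. If $\kappa>2$, then $\rho_o^2=O(\tau)$. Theorem~\ref{thm:geometry}(a) gives the three upper bounds, and Proposition~\ref{prop:floor} shows that the last is attained.
\end{proof}

A full recall process remains one when it is restricted to a subgraph. So the upper bounds just obtained, in terms of $\sigma$ and $\tau$, also hold for every agent who lies in a connected subgraph with the stated growth.

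\section{Dynamics with one remembered number}
Lemma~\ref{lem:basic}(c) is no longer available when the agents remember only one number. We replace it by a potential function, which measures the errors of the remembered values in the norm given by the inverse of the Laplacian.

\begin{proposition}\label{prop:tree}
Let $\sigma=1$, $T\ge2$ and all $\tau_i\le\tau$. Suppose that each $Y_i(t)$, $t\ge1$, is unimprovable by $R_i(t)$ and by $Y_j(t-1)$ for $j\in\partial i$. Consider a tree of $F$ with $N$ vertices, all within tree distance $h$ of a root. Every agent $i$ in this tree satisfies
\[
\Vbar_i\le26T+\frac{4\tau^2}{TN}+\frac{4\tau^2h}{T^3}+2h.
\]
\end{proposition}

\begin{proof}
All vectors are indexed by the tree. Let $\Delta$ be its Laplacian and $\Delta^+$ the pseudo-inverse, so that $\Delta^+\ones=0$ and $\Delta^+\Delta=I-\ones\ones^\top/N$. The effective resistance $\Delta^+_{ii}+\Delta^+_{jj}-2\Delta^+_{ij}$ equals the tree distance, which is at most $2h$. Summing over ordered pairs gives $\tr\Delta^+\le Nh$.

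Put $\alpha=1/T$ and $z_i(t)=R_i(t)-S(t)$. Eq.~\eqref{eq:register} becomes
\begin{equation}\label{eq:z}
z(t+1)=(1-\alpha)\big(z(t)-X(t)\ones\big)-T\Delta e(t)+\alpha D(t+1).
\end{equation}
Let $\bar z$ and $\bar e$ denote averages over the tree, and define
\[
u(t)=\frac1N\sum_iV_i(t),\qquad q(t)=\E\,\bar z(t)^2,\qquad\Phi(t)=\frac1N\E\big[z(t)^\top\Delta^+z(t)\big].
\]
The Laplacian term in~\eqref{eq:z} has average zero. So $q(t+1)\le(1-\alpha)^2(q(t)+1)+\alpha^2\tau^2/N$, and
\begin{equation}\label{eq:q}
\limsup_{t\to\infty}q(t)\le\frac{(1-\alpha)^2+\alpha^2\tau^2/N}{\alpha(2-\alpha)}\le\frac T2+\frac{\tau^2}{TN}.
\end{equation}

Let $t\ge1$. Since $D(t+1)$ is centered and independent of $z=z(t)$ and $e=e(t)$, Eq.~\eqref{eq:z} also gives
\[
\Phi(t+1)\le(1-\alpha)^2\Phi(t)-2(1-\alpha)T\,\E\Big[\frac{z^\top e}N-\bar z\bar e\Big]+\frac{T^2}N\E[e^\top\Delta e]+\frac{\tau^2h}{T^2}.
\]
Unimprovability by $R_i(t)$ says that $\E[z_ie_i]=V_i(t)$. Also $\E[\bar z\bar e]\le\frac12(q(t)+u(t))$. As $\alpha\le\frac12$, the second term on the right is at most $-\frac T2u(t)+Tq(t)$.

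For the third term, $e^\top\Delta e$ is the sum of $(Y_i(t)-Y_j(t))^2$ over the edges of the tree. Apply Lemma~\ref{lem:basic}(b) to each edge, taking $i$ to be the endpoint farther from the root. No vertex is used twice and $g_i\ge0$, so
\[
\frac1N\E[e^\top\Delta e]\le6+2u(t-1)+2u(t)-4u(t+1).
\]

Now let $\Psi(t)=\Phi(t)+4T^2u(t)+(2T^2+T/4)\,u(t-1)$ and $f(t)=Tq(t)+6T^2+\tau^2h/T^2$. The last three estimates give
\begin{align*}
\Psi(t+1)&\le(1-\alpha)^2\Phi(t)+\Big(4T^2-\frac T4\Big)u(t)+2T^2u(t-1)+f(t)\\
&\le\Big(1-\frac1{16T}\Big)\Psi(t)+f(t).
\end{align*}
Thus $\limsup\Psi\le16T\limsup f$. Since $u\le\Psi/(4T^2)$, Eq.~\eqref{eq:q} yields
\[
\limsup_{t\to\infty}u(t)\le26T+\frac{4\tau^2}{TN}+\frac{4\tau^2h}{T^3}.
\]
Finally, $V_i(t+2h)\le u(t)+2h$ by Lemma~\ref{lem:basic}(a).
\end{proof}

\thmOneNumber*

\begin{proof}
Here $\Lambda=\tau^{2/3}+\tau/\sqrt n\ge1$ and $T=2\Lambda$. Let $m=\lceil\tau^{2/3}\rceil$. Choose a maximal set of roots at mutual distances greater than $2m$. Form $F$ by joining every other vertex to one neighbor that is closer to the set of roots.

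Each tree has depth at most $h=2m\le4\tau^{2/3}$. It contains the ball of radius $m$ around its root, because that root is the unique nearest root to every vertex of the ball. As $G$ is connected, its size satisfies $N\ge\min\{m,n\}$. Therefore
\[
\frac{4\tau^2}{TN}\le\frac2\Lambda\Big(\tau^{4/3}+\frac{\tau^2}n\Big)\le2\Lambda,\qquad
\frac{4\tau^2h}{T^3}\le\frac{2\tau^{8/3}}{\Lambda^3}\le2\Lambda,\qquad2h\le8\Lambda.
\]
Together with $26T=52\Lambda$, Proposition~\ref{prop:tree} gives $\Vbar_i\le64\Lambda$.

In a full recall process, define $R_i(t)$ by~\eqref{eq:register}. It is an affine combination of the variables in~\eqref{eq:seen}, so $Y_i(t)$ is unimprovable by it, and the proposition applies again.
\end{proof}

\section{Fixed response and the price of anarchy}
\thmAnarchy*

\begin{proof}
(a) Let $v=\max_i\Vbar_i$, which we may assume is finite. The coefficient of $D_i(t)$ in $e_i(t)$ is $A_i$, so every $A_i$ is at most $a=\sqrt v/\tau$. If $a\ge\frac12$, then $v\ge\tau^2/4\ge\tau^{2/3}/4$.

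Suppose that $a<\frac12$. The coefficient of $X(t-s)$ in $e_i(t)$ is $-(P^s\ones)_i$, and $(P^s\ones)_i\ge(1-a)^s$ because $P$ is nonnegative. Hence
\begin{equation}\label{eq:drift}
v\ge\sum_{s\ge1}(1-a)^{2s}\ge\frac1{8a},
\end{equation}
which again gives $v\ge\tau^{2/3}/4$.

We also have $v\ge\tau/(8\sqrt n)$. If $\tau<\sqrt n$, this follows from $v\ge\frac14$. Otherwise it follows from Lemma~\ref{lem:lag} with $r=\lceil\tau/\sqrt n\rceil$ and $p=nr/\tau^2$. Adding the two bounds gives $\Lambda\le12v$.

(b) Take $A_i=\alpha=1/\Lambda$ and $P_{ij}=(1-\alpha)/n$. The mean squared error $q(t)$ of the average estimate satisfies $q(t+1)=(1-\alpha)^2(q(t)+1)+\alpha^2\tau^2/n$. Moreover $V_i(t+1)=\alpha^2\tau^2+(1-\alpha)^2(q(t)+1)$. Therefore
\[
\Vbar_i=\alpha^2\tau^2+\frac{(1-\alpha)^2(1+\alpha^2\tau^2/n)}{\alpha(2-\alpha)}\le\frac{\tau^2}{\Lambda^2}+\Lambda+\frac{\tau^2}{n\Lambda}\le2\Lambda.
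\]

Under best response all agents see the same estimates, so for $t\ge1$ they have the same error $V(t)\le\tau^2$. By~\eqref{eq:unimp} with $Z=M_i(t)$, each gives her measurement the weight $A(t)=V(t)/\tau^2$. The coefficient of $X(t-s)$ in $e_i(t)$ is then $-\prod_{k=0}^{s-1}(1-A(t-k))$, whatever the signs of the other weights. Let $v=\limsup V(t)$ and $a=v/\tau^2$. If $a\ge\frac12$, then $v\ge\tau^2/2\ge\tau/3$. Otherwise Fatou's lemma gives~\eqref{eq:drift} with this value of $a$, so $v^2\ge\tau^2/8$ and $v\ge\tau/3$.

(c) Let $\mu=\max\{\tau^{2/3},\tau/\sqrt n\}$ and $r=\lceil\mu\rceil\le2\mu$. At most $r\min\{2r,n\}$ measurements with lag below $r$ can reach an agent on the path. Their total precision $p$ satisfies
\[
\frac1p\ge\max\Big\{\frac{\tau^2}{8\mu^2},\frac{\tau^2}{2\mu n}\Big\}\ge\frac\mu8.
\]
Lemma~\ref{lem:lag} gives $V_i^*\ge\mu/32\ge\Lambda/64$.
\end{proof}

The maximum over agents in part (a) cannot be replaced by the average. On a very large complete graph, a fixed response can sacrifice a small fraction of the agents, who simply announce their measurements for the others to average.

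\section{Conclusion}
On an undirected network of bounded degree, one geometric quantity determines, up to a constant, the accuracy that full recall guarantees to each agent. For equally precise agents, this guarantee is within a constant of perfect learning below dimension two, and it stops improving above dimension two. One suitably chosen remembered number already bounds the price of anarchy, for the worst-off agent and relative to fixed responses, on every connected undirected network.

Our results leave several questions unanswered. We do not know whether the factor $\sqrt d$ in Theorem~\ref{thm:geometry}(b) is necessary. Above dimension two our lower bound uses side information, and we do not determine the error of agents who have none. Our upper bounds use mutual observation and do not cover directed networks. Finally, we have not analyzed the original penultimate prediction rule on general networks, or agents who choose for themselves what to remember.

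\begin{thebibliography}{99}
\bibitem{Aaronson} S.~Aaronson. The complexity of agreement. In \emph{Proc.\ 37th ACM Symposium on Theory of Computing}, pages 634--643, 2005.

\bibitem{ANO} D.~Acemoglu, A.~Nedi\'c, and A.~Ozdaglar. Convergence of rule-of-thumb learning rules in social networks. In \emph{Proc.\ 47th IEEE Conference on Decision and Control}, pages 1714--1720, 2008.

\bibitem{Bateni} M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam. Optimal rates for agentic networked information aggregation. arXiv:2609.05318, 2026.

\bibitem{BM} D.~Bergemann and S.~Morris. Robust predictions in games with incomplete information. \emph{Econometrica}, 81(4):1251--1308, 2013.

\bibitem{BBG} R.~Berthier, F.~Bach, and P.~Gaillard. Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. arXiv:1805.08531, 2018.

\bibitem{DGH} K.~Dasaratha, B.~Golub, and N.~Hak. Learning from neighbours about a changing state. \emph{Review of Economic Studies}, 90(5), 2023. arXiv:1801.02042.

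\bibitem{DeGroot} M.~H. DeGroot. Reaching a consensus. \emph{Journal of the American Statistical Association}, 69(345):118--121, 1974.

\bibitem{FYL} R.~A. Freeman, P.~Yang, and K.~M. Lynch. Stability and convergence properties of dynamic average consensus estimators. In \emph{Proc.\ 45th IEEE Conference on Decision and Control}, 2006.

\bibitem{FST} R.~M. Frongillo, G.~Schoenebeck, and O.~Tamuz. Social learning in a changing world. In \emph{Internet and Network Economics}, pages 146--157, 2011. arXiv:1109.5482.

\bibitem{Hanson} R.~Hanson. Disagreement is unpredictable. \emph{Economics Letters}, 77(3):365--369, 2002.

\bibitem{KRR} M.~Kearns, A.~Roth, and E.~Ryu. Networked information aggregation via machine learning. In \emph{Proc.\ ACM-SIAM Symposium on Discrete Algorithms}, 2026.

\bibitem{MOT} E.~Mossel, N.~Olsman, and O.~Tamuz. Efficient Bayesian learning in social networks with Gaussian estimators. arXiv:1002.0747.

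\bibitem{Olshevsky} A.~Olshevsky. Linear time average consensus and distributed optimization on fixed graphs. \emph{SIAM Journal on Control and Optimization}, 55(6):3990--4014, 2017.

\bibitem{SRJ} S.~Shahrampour, A.~Rakhlin, and A.~Jadbabaie. Online learning of dynamic parameters in social networks. In \emph{Advances in Neural Information Processing Systems}, 2013. arXiv:1310.0432.
\end{thebibliography}

\end{document}
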